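\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}
\DeclareMathOperator{\card}{card}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Uniqueness Proof for Relaxations of\\ Non-Separable Cardinality/Rank Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxations of cardinality and rank penalties that avoid shrinkage are non-convex and may have many stationary points. Olsson, Gerosa and Carlsson showed, for a class of non-separable penalties, that RIP and a separation condition make a sparse stationary point both unique and optimal among sparse points. In this paper we give a short proof of their theorem, with the same constants, that treats vectors and matrices together. We observe that one of the hypotheses says that a certain vector is sorted. Von Neumann's trace inequality then reduces the main estimate to a sum of non-negative scalars. We also settle an ambiguity in the printed separation condition.
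\end{abstract}

\section{Introduction}

An underdetermined linear system is often solved by asking for a solution with few non-zero elements, or of low rank. A flexible way to express this is to minimize
\begin{equation}
G(\card(x))+\|Ax-b\|^2,\qquad G(k)=\sum_{i=0}^k g_i,
\label{eq:problem}
\end{equation}
with $0=g_0\le g_1\le\dots\le g_n\le\infty$. Equal weights give the usual soft penalty, and infinite weights give a hard constraint. Guarantees usually rest on the restricted isometry property (RIP) \cite{ct,rfp}. We only need its lower half: for some $0\le\delta_r<1$,
\begin{equation}
\|Av\|^2\ge(1-\delta_r)\|v\|^2\quad\text{whenever }\card(v)\le r.
\label{eq:rip}
\end{equation}

The penalty in \eqref{eq:problem} is discontinuous, and its quadratic envelope \cite{lo,carlsson} is a continuous substitute. Uniqueness of sparse stationary points for the resulting objective was proved for the soft penalty in \cite{ocal} and for the hard constraint in \cite{ocb}. Both cases were developed further in \cite{cgo1,cgo2}, and separable relaxations with other data terms are studied in \cite{cfs}. For the hard rank constraint, Ha, Liu and Barber \cite{hlb} give a short proof of a related uniqueness result for fixed points of projected gradient descent.

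General $G$ is the subject of the main theorem of Olsson, Gerosa and Carlsson \cite[Theorem~3.2]{ogc}, and theirs is the only proof of it that we know. It describes the subdifferential of the envelope at every point, reduces a growth estimate to a worst case over permutations, pairs off the indices at which two supports differ, and extends the estimate by a Carath\'eodory decomposition. For matrices it also calls on a lifting result based on doubly substochastic matrices \cite[Proposition~4.5]{cgo2}.

In this paper we prove the theorem without these five steps. We keep the strategy of \cite{ocal,cgo2,ogc}, which is to play the growth of subgradients against RIP. What is new is the proof of the growth estimate. Besides elementary convexity it uses only the classical inequality \eqref{eq:vn} below.

\subsection{Relaxations and Notation}

Let $f(x)=G(\card(x))+\|x\|^2$, and let $f^{**}$ be the largest convex function below $f$. The quadratic envelope is $\mathcal R_g(x)=f^{**}(x)-\|x\|^2$, and the relaxation of \eqref{eq:problem} is
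\begin{equation}
F(x)=\mathcal R_g(x)+\|Ax-b\|^2=f^{**}(x)+h(x),\qquad h(x)=\|Ax-b\|^2-\|x\|^2.
\label{eq:relax}
\end{equation}
We assume $g_1<\infty$, since otherwise $F$ is finite only at $0$ and there is nothing to prove. Every point is an average of points of cardinality at most one, so $f^{**}$ is finite and has subgradients everywhere. A point $x$ is \emph{stationary} if
\begin{equation}
2z\in\partial f^{**}(x),\quad\text{where}\quad z=-\tfrac12\nabla h(x)=(I-A^TA)x+A^Tb.
\label{eq:stat}
\end{equation}

One notation serves for vectors and matrices. For $x\in\mathbb R^n$, let $\tilde x$ list the magnitudes of its elements in non-increasing order. We call $x$ and $y$ \emph{aligned} if $x=P\tilde x$ and $y=P\tilde y$ for the same signed permutation $P$. For $x\in\mathbb R^{n_1\times n_2}$, let $n=\min(n_1,n_2)$, let $\tilde x$ list the singular values in non-increasing order, and read $\card$ as rank. The inner product is then the Frobenius one, and $A^T$ is the adjoint of the linear operator $A$. Two matrices are aligned if $x=UD_{\tilde x}V^T$ and $y=UD_{\tilde y}V^T$ are singular value decompositions with the same $U$ and $V$. In both settings
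\begin{equation}
\ip{x,y}\le\ip{\tilde x,\tilde y},\quad\text{with equality if and only if $x$ and $y$ are aligned.}
\label{eq:vn}
\end{equation}
This is the rearrangement inequality for vectors and von Neumann's trace inequality for matrices \cite{vn,ls}.

\section{Motivation}

The difficult part of the theorem is to show that
\begin{equation}
Q(y,w)=\ip{w-z,y-x}-d\|y-x\|^2
\label{eq:Q}
\end{equation}
is non-negative when $2w\in\partial f^{**}(y)$. Here $x$ is the given stationary point and $d$ is slightly larger than $\delta_r$. In the typical case $x$ and $y$ come from $z$ and $w$ by setting the small elements to zero. If all four could be replaced by their sorted versions, we could check the sign one coordinate at a time.

In \cite{ocal,ogc} the terms that couple the two pairs are grouped symmetrically, as on the left of the identity
\[
\ip{w-dy,x}+\ip{z-dx,y}=\ip{w,x}+\ip{z-2dx,y}.
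\]
The vector $\tilde w-d\tilde y$ need not be sorted. For $\tilde w=(1,1)$ and $\tilde y=(1,0)$ it is $(1-d,1)$. With this grouping one therefore has to consider all permutations. We use the grouping on the right. It leaves $w$ untouched and only needs $\tilde z-2d\tilde x$ to be sorted, which is one of the hypotheses of the theorem.

A 2D example shows that this requirement cannot be weakened. Take $g_1=0$, $g_2=\infty$ and $0\le s\le1$, with $z=(1,s)$, $x=(1,0)$, $w=(1,1)$ and $y=(0,1)$. Then $Q(y,w)=1-2d-s$, which is non-negative exactly when $z-2dx=(1-2d,s)$ is sorted.

\section{Theoretical Results}

We first state the theorem and then compare its hypotheses with those printed in \cite{ogc}. The theorem and its corollary hold for both vectors and matrices.

\subsection{Separation, Uniqueness and Optimality}

\begin{theorem}\label{thm:main}
Let $A$ satisfy \eqref{eq:rip}, and let $x$ be a stationary point of \eqref{eq:relax}, with $z$ as in \eqref{eq:stat}. Assume that $\card(x)=k$, that $\tilde x_i\notin(0,\sqrt{g_i})$ for all $i$, and that
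\begin{equation}
\text{\rm(a) }\sqrt{g_k}<(1-\delta_r)\tilde z_k,\qquad
\text{\rm(b) }\tilde z_{k+1}<(1-\delta_r)\sqrt{g_{k+1}},\qquad
\text{\rm(c) }\tilde z_{k+1}<(1-2\delta_r)\tilde z_k.
\label{eq:sep}
\end{equation}
Then every $x'\ne x$ with $\card(x'-x)\le r$ is non-stationary and has $F(x')>F(x)$.

In particular, every other stationary point has cardinality greater than $r-k$. If $k<r/2$, then $x$ is the unique minimizer of $F$ among points of cardinality less than $r/2$.
\end{theorem}

For $k=0$ conditions (a) and (c) are omitted. For $k=n$ we set $g_{n+1}=\infty$ and, as in \cite{ogc}, $\tilde z_{n+1}=0$. The whole proof is in Appendices~\ref{app:prelim} and~\ref{app:proof}.

\subsection{Which threshold is meant?}

In place of (a) and (b), the statement in \cite{ogc} has the condition
\begin{equation}
\tilde z_i\notin\Big[(1-\delta_r)\sqrt{g_k},\ \frac{\sqrt{g_k}}{1-\delta_r}\Big].
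\label{eq:printed}
\end{equation}
Lemma~\ref{lem:trunc} gives $\tilde z_k\ge\sqrt{g_k}$ and $\tilde z_{k+1}\le\sqrt{g_{k+1}}$, so \eqref{eq:printed} implies (a). The proof in \cite[Lemma~C.2]{ogc} takes \eqref{eq:printed} to mean also that $\tilde z_{k+1}$ lies to the left of the interval, and this implies (b). The discussion following the theorem in \cite{ogc} compares each $\tilde z_i$ with its own threshold. That amounts to writing $g_i$ for $g_k$ in \eqref{eq:printed}, which again implies (a) and (b). Theorem~\ref{thm:main} therefore contains the theorem of \cite{ogc} in either reading.

Taken literally, \eqref{eq:printed} also lets $\tilde z_{k+1}$ lie to the right of the interval. The conclusion can then fail, for any $r>2k\ge2$. Let $n=r$, $A=\frac{\sqrt3}{2}I$ and $\delta_r=\frac14$. Let $g_i=\frac14$ for $1\le i\le k$ and $g_i=1$ for $i>k$. With $e_i$ the unit vectors, put
\[
x=3(e_1+\dots+e_k),\qquad x'=x+\tfrac65e_{k+1},\qquad b=Ax'.
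\]
The corresponding vectors in \eqref{eq:stat} are $z=x+\frac9{10}e_{k+1}$ and $z'=x'$, so both points are stationary by Lemma~\ref{lem:trunc}. The interval in \eqref{eq:printed} is $[\frac38,\frac23]$, and both \eqref{eq:printed} and (c) hold. However, $\card(x')=k+1\le r-k$ and $F(x')=\frac k4+1<\frac k4+\frac{27}{25}=F(x)$. Some condition such as (b) is thus needed when $r>2k$.

\subsection{Reduction to a Hard Constraint}

For $r\le2k$, which includes the case $r=2k$ used in the rest of \cite{ogc}, even the literal statement is true. Its optimality claim is then empty, and its uniqueness claim follows from the next result.

\begin{corollary}
Let $r\le2k$, and assume the hypotheses of Theorem~\ref{thm:main} except {\rm(b)}. Then every stationary point $x'\ne x$ has $\card(x')>r-k$.
\end{corollary}

\begin{proof}
The case $k=0$ is trivial. Otherwise define $\bar f$ like $f$, but with $g_i$ replaced by $\infty$ for $i>k$. Then $\bar f^{**}\ge f^{**}$. Conjugating twice, using \eqref{eq:min} and \eqref{eq:vn}, gives the formula of \cite{lo},
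\[
f^{**}(y)=\sup_w\Big(2\ip{\tilde y,\tilde w}-\sum_{i=1}^n\max(\tilde w_i^2-g_i,0)\Big).
\]
If $\card(y)\le k$, we may take $\tilde w_i=0$ for $i>k$, so the value does not depend on $g_{k+1},\dots,g_n$. At such points $\bar f^{**}(y)=f^{**}(y)$, and hence $\partial f^{**}(y)\subset\partial\bar f^{**}(y)$. So $x$, and any stationary $x'$ with $\card(x')\le r-k\le k$, remain stationary for the new weights. For these weights (b) holds automatically, and Theorem~\ref{thm:main} gives $x'=x$.
\end{proof}

\section{Conclusions}

We have given one short argument for the vector and matrix versions of the theorem of \cite{ogc}. Each separation condition is used once. Condition (c) lets us sort, condition (a) handles the indices that a competing point drops, and condition (b) handles those that it adds.

\appendix

\section{Preliminaries on Truncations and Subgradients}\label{app:prelim}

We call $y$ a \emph{truncation} of $w$ if the two are aligned and every index $i$ is either
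\[
\text{\emph{kept}: }\ \tilde y_i=\tilde w_i\ge\sqrt{g_i},
\qquad\text{or}\qquad
\text{\emph{dropped}: }\ \tilde y_i=0\ \text{ and }\ \tilde w_i\le\sqrt{g_i}.
\]
Every $w$ has a truncation, because the indices with $\tilde w_i\ge\sqrt{g_i}$ form an initial segment. The following fact is known (see \cite{lo} and \cite[Lemma~A.2]{ogc}), and we include a direct proof.

\begin{lemma}\label{lem:trunc}
A point $y$ is a truncation of $w$ if and only if $2w\in\partial f^{**}(y)$ and $\tilde y_i\notin(0,\sqrt{g_i})$ for all $i$.
\end{lemma}

\begin{proof}
By \eqref{eq:vn}, every $p$ satisfies
\begin{equation}
f(p)-2\ip{w,p}\ \ge\sum_{i=1}^{\card(p)}\big(g_i-\tilde w_i^2+(\tilde p_i-\tilde w_i)^2\big)\ \ge\ \sum_{i=1}^n\min(g_i-\tilde w_i^2,0)=:m,
\label{eq:min}
\end{equation}
with equality throughout exactly when $p$ is a truncation of $w$. Hence the affine function $\ell=m+2\ip{w,\cdot}$ satisfies $\ell\le f^{**}\le f$, and it meets $f$ exactly at the truncations of $w$.

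If $y$ is a truncation of $w$, then $\ell(y)=f^{**}(y)=f(y)$, so $2w\in\partial f^{**}(y)$. The condition on $\tilde y$ holds by definition.

Conversely, the condition on $\tilde y$ makes $y$ a truncation of itself, so $f^{**}(y)=f(y)$ by what was just shown. If also $2w\in\partial f^{**}(y)$, then $y$ minimizes $f^{**}-\ell$, whose minimum is $0$. Thus $f(y)=\ell(y)$, and $y$ is a truncation of $w$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

As in \cite{ogc}, we prove the growth estimate first for truncations and then extend it by concavity. For the extension we use a perturbation in the style of Minty \cite{minty}.

\begin{lemma}\label{lem:growth}
Let $x$ be a truncation of $z$ with $\card(x)=k$, and let \eqref{eq:sep} hold with $d\in[0,1)$ in place of $\delta_r$. Then
\[
\ip{z'-z,x'-x}\ge d\|x'-x\|^2\quad\text{whenever }2z'\in\partial f^{**}(x').
\]
\end{lemma}

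\begin{proof}
We must show that $Q(x',z')\ge0$, with $Q$ as in \eqref{eq:Q}. First let $y$ be a truncation of some $w$, and expand
\[
Q(y,w)=\ip{w-dy,y}+\ip{z-dx,x}-\ip{w,x}-\ip{z-2dx,y}.
\]
By alignment, the first two terms do not change when $x,y,z,w$ are replaced by $\tilde x,\tilde y,\tilde z,\tilde w$. By (c), the vector
\[
\tilde z-2d\tilde x=\big((1-2d)\tilde z_1,\dots,(1-2d)\tilde z_k,\ \tilde z_{k+1},\dots,\tilde z_n\big)
\]
is non-negative and non-increasing. Since $x$ and $z$ are aligned, it is therefore the vector of sorted magnitudes (singular values) of $z-2dx$. Applying \eqref{eq:vn} to the last two terms gives
\[
Q(y,w)\ge\sum_{i=1}^n\Big((\tilde w_i-\tilde z_i)(\tilde y_i-\tilde x_i)-d(\tilde y_i-\tilde x_i)^2\Big).
\]
Depending on whether $y$ keeps or drops the index $i$, the $i$th term equals
\[
\begin{array}{c|cc}
 & \text{kept} & \text{dropped}\\ \hline
i\le k & (1-d)(\tilde w_i-\tilde z_i)^2 & \tilde z_i\big((1-d)\tilde z_i-\tilde w_i\big)\\[2pt]
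i>k & \tilde w_i\big((1-d)\tilde w_i-\tilde z_i\big) & 0
\end{array}
\]
For a dropped $i\le k$, condition (a) gives $\tilde w_i\le\sqrt{g_k}\le(1-d)\tilde z_i$. For a kept $i>k$, condition (b) gives $\tilde z_i\le(1-d)\sqrt{g_{k+1}}\le(1-d)\tilde w_i$. All terms are thus non-negative, and $Q(y,w)\ge0$.

Now let $2z'\in\partial f^{**}(x')$, and let $u$ be the gradient at $x'$ of the concave function $Q(\cdot,z')$. For $t>0$ choose a truncation $y_t$ of $z'-tu$. By Lemma~\ref{lem:trunc} we have $2(z'-tu)\in\partial f^{**}(y_t)$, so monotonicity of the subdifferential gives $\ip{u,y_t-x'}\le0$. Concavity and the first part now yield
\[
Q(x',z')\ \ge\ Q(y_t,z')\ =\ Q(y_t,z'-tu)+t\ip{u,y_t-x}\ \ge\ t\ip{u,y_t-x}.
\]
Since $\|y_t\|\le\|z'-tu\|$, the right side tends to $0$ as $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:trunc}, $x$ is a truncation of $z$. The inequalities \eqref{eq:sep} are strict, so Lemma~\ref{lem:growth} applies with some $d\in(\delta_r,1)$. Let $v=x'-x\ne0$ have $\card(v)\le r$.

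If $x'$ were stationary, then $2z'\in\partial f^{**}(x')$ for $z'=z+(I-A^TA)v$. Lemma~\ref{lem:growth} and \eqref{eq:rip} would give
\[
d\|v\|^2\le\ip{z'-z,v}=\|v\|^2-\|Av\|^2\le\delta_r\|v\|^2,
\]
which contradicts $d>\delta_r$.

To compare values, choose $2z_t\in\partial f^{**}(x+tv)$ for $0<t\le1$. The finite convex function $t\mapsto f^{**}(x+tv)$ has the subgradient $2\ip{z_t,v}$ at $t$, and by Lemma~\ref{lem:growth} this is at least $2\ip{z,v}+2dt\|v\|^2$. Integrating over $[0,1]$, and expanding the quadratic $h$, we get
\[
f^{**}(x')-f^{**}(x)\ge2\ip{z,v}+d\|v\|^2,\qquad
h(x')-h(x)=-2\ip{z,v}+\|Av\|^2-\|v\|^2.
\]
Adding these and using \eqref{eq:rip} gives $F(x')-F(x)\ge(d-\delta_r)\|v\|^2>0$.

The remaining two claims follow from $\card(x'-x)\le\card(x')+k$.
\end{proof}

\end{document}
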